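# Amplifying Bounded Rationality: A Dichotomy for Probabilistic Choice in Games

Claude

*Autonomous unpublished manuscript*

We study finite $n$-person games with positive payoffs in which each player chooses an action with probability proportional to a smooth increasing function of its expected payoff. Let $\mu_i$ be the supremum of the elasticity of player $i$'s function, and let $\kappa=\sum_i\mu_i/(1+\mu_i)$. If $\kappa\le1$, every game has a unique equilibrium, and fictitious play converges to it almost surely. If $\kappa>1$, however slightly, the players can simulate perfectly rational ones to any accuracy. For efficiently computable choice functions, finding an equilibrium to inverse polynomial precision takes polynomial time in the first case and is PPAD-hard in the second. When $\kappa>1$, fictitious play almost surely fails to converge in some games, and its mean dynamics can approximate any inward-pointing flow on a ball. For power functions, hardness holds at constant relative precision. For these functions we also study uncoupled learning with messages about the size of a mixed strategy, in games with $m$ actions and polynomially bounded payoff ratios. The number of periods needed in the worst case jumps from polylogarithmic to $m^{1-o(1)}$ as $\kappa$ passes one. *Journal of Economic Literature* Classification Numbers: C62, C72, D83.

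## 1. INTRODUCTION

One reason for studying boundedly rational players is the hope that they can reach an equilibrium where fully rational players cannot. Exact best replies can make fictitious play cycle (Shapley, 1964), and Nash equilibria are hard to compute (Daskalakis et al., 2009; Chen et al., 2009). Chen, Friedman, and Thisse (1997), henceforth CFT, pursued this hope in a version of the quantal response model of McKelvey and Palfrey (1995). Their players choose each action with probability proportional to the $\mu$th power of its expected payoff, so that $\mu=1$ is the model of Luce (1959) and $\mu\to\infty$ is optimization. CFT proved that fictitious play converges when $\mu$ lies below a bound that depends on the game. They left open whether players who satisfy such a bound can be called very rational.

We ask which kinds of boundedly rational player can be relied on to reach equilibrium in every game, either by fictitious play or by any efficient method. We answer the question for games with positive payoffs and for all smooth increasing choice rules of the proportional form. The answer depends on one number, $\kappa=\sum_i\mu_i/(1+\mu_i)$, where $\mu_i$ is the maximal elasticity of player $i$'s rule. For two players $\kappa\le1$ means $\mu_1\mu_2\le1$, and for $n$ identical players it means $\mu\le1/(n-1)$. Under this condition equilibrium is unique, globally stable, and easy to approximate.

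Our main result is that *any excess of $\kappa$ over one can be amplified into nearly perfect rationality*. Given a two-person game, we construct a polynomially larger game, all of whose boundedly rational equilibria encode approximate Nash equilibria of the original. Thus, unless PPAD problems can be solved in polynomial time, no efficient method succeeds for a profile of efficiently computable rules for which fictitious play can fail. For the power rule the construction has nearly linear size, and it gives an unconditional lower bound on the speed of learning. The same device shows that the mean dynamics of fictitious play can approximate any inward-pointing flow on a ball. In particular, Luce's model lies exactly on the boundary with two players and is intractable with three.

Earlier convergence and uniqueness results for quantal response mostly restrict the game. Benaïm and Hirsch (1999) and Hofbauer and Sandholm (2002) treat special classes of games, while Melo (2022) and Wang (2026) bound the strength of interaction relative to the noise. Daskalakis et al. (2024) obtain fast algorithms for smoothed equilibria when payoffs are bounded and both the smoothing and the precision are constant.

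The work closest to our case $\kappa\le1$ comes from Perron–Frobenius theory. The positive unit-sphere games of Tang and Zhang (2015) are, after normalization, Luce's model. They prove uniqueness and convergence of iterated replies for two players, and obtain partial results for more. Conditions on the spectral radius of a matrix of elasticities give uniqueness for nonnegative tensors (Gautier et al., 2019) and for spatial economies (Allen et al., 2024), and the latter paper also gives examples of multiplicity when its condition fails. Our Lemma 1 and Theorem 1 apply this known method, which goes back to Birkhoff (1957). Our contribution lies chiefly in the case $\kappa>1$. Its nearest analogue is the theorem of Chen et al. (2013) that any non-monotone family of utilities, combined with linear utilities, makes market equilibrium hard.

Section 2 describes the model. Section 3 treats equilibrium and proves the amplification theorems. Section 4 treats fictitious play and other adjustment processes, and Section 5 concludes.

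## 2. THE ONE-SHOT MODEL

There are $n\ge2$ players. In a *game*, player $i$ has a finite action set $A^i$ and strictly positive payoffs. Let $R$ be the largest ratio between two payoffs of the same player. Write $S$ for the set of mixed strategy profiles $s=(s^1,\dots,s^n)$, and $U^i_a(s)$ for the expected payoff of action $a$ of player $i$ against $s^{-i}$.

Each player has a *choice function* $f_i:(0,\infty)\to(0,\infty)$, which is infinitely differentiable and has a positive derivative. The reply function $\beta:S\to S$ is

$$\beta^i_a(s)=\frac{f_i(U^i_a(s))}{\sum_{b\in A^i}f_i(U^i_b(s))}.\tag{1}$$

This is the form of CFT's Eq. (3). Define

$$\mu_i=\sup_{u>0}\frac{uf_i'(u)}{f_i(u)},\qquad w_i=\frac{\mu_i}{1+\mu_i},\qquad\kappa=\sum_iw_i,$$

with $w_i=1$ if $\mu_i=\infty$. The *power rule* is $f_i(u)=u^{\mu_i}$. The exponential logit rule has $\mu_i=\infty$. Throughout, $n$ and the $f_i$ are fixed and the game varies. Unless otherwise stated, constants, including those implicit in $O(\cdot)$, depend only on $n$ and the $f_i$.

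For positive vectors $p$ and $p'$, Hilbert's projective distance is

$$h(p,p')=\max_a\log(p_a/p'_a)-\min_a\log(p_a/p'_a).$$

**DEFINITION 1.** A profile $s$ is a (boundedly rational Nash) *equilibrium* if $s=\beta(s)$. A completely mixed profile is an *$\varepsilon$-equilibrium* if $h(s^i,\beta^i(s))\le\varepsilon$ for all $i$.

In an $\varepsilon$-equilibrium every probability is within a factor $e^{\varepsilon}$ of the one prescribed by Eq. (1). Conversely, a profile with that property is a $2\varepsilon$-equilibrium.

We call $f_i$ *efficiently computable* if, for rational $u\in[1/K,K]$, the number $\log f_i(u)$ can be approximated within $1/K$ in time polynomial in $K$ and the length of $u$.

## 3. EQUILIBRIUM AND THE AMPLIFICATION OF RATIONALITY

We first dispose of the case $\kappa\le1$. We then introduce the device used when $\kappa>1$, and apply it to general choice functions and to the power rule.

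### 3.1. Uniqueness

On completely mixed profiles, $D(s,s')=\max_ih(s^i,s'^i)/w_i$ is a complete metric.

**LEMMA 1.** *If $\kappa\le1$, then $D(\beta(s),\beta(s'))\le\kappa(1-1/R)\,D(s,s')$.*

*Proof.* Fix $i$, and let $p,p'$ be the distributions that $s,s'$ induce on the other players' actions. Then $e^{-b}p'\le p\le e^cp'$ for some $b,c\ge0$ with

$$b+c=\sum_{j\ne i}h(s^j,s'^j)\le(\kappa-w_i)D(s,s').$$

If $\underline u$ is the least payoff of player $i$, the same two inequalities relate $U^i_a(s)-\underline u$ to $U^i_a(s')-\underline u$. The function $t\mapsto\log f_i(\underline u+e^t)$ has derivative between $0$ and $\mu_i(1-1/R)$ as long as $\underline u+e^t\le R\underline u$. Hence, for every $a$,

$$\log f_i(U^i_a(s))-\log f_i(U^i_a(s'))\in\mu_i(1-1/R)\,[-b,c].$$

It follows that $h(\beta^i(s),\beta^i(s'))\le\mu_i(1-1/R)(b+c)$. Finally, $\mu_i(\kappa-w_i)/w_i=\kappa-\mu_i(1-\kappa)\le\kappa$. ∎

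**THEOREM 1.** *Let $\kappa\le1$. Every game has a unique equilibrium. For $0<\varepsilon\le1$ put $\Lambda=2+\varepsilon^{-1}\log R$. An $\varepsilon$-equilibrium can be found in $O(\Lambda\log\Lambda)$ rounds, in each of which every player uses only his own payoffs and the previous mixed strategies. If $\kappa<1$, then $O(\log\Lambda)$ rounds suffice.*

*Proof.* Equilibria are completely mixed, so existence and uniqueness follow from Lemma 1.

Let $\eta=1/(3\Lambda\max\{1,\mu_1,\dots,\mu_n\})$, and let $\tilde\beta$ be the reply function for the choice functions $f_i^{1-\eta}$. Then $h(\tilde\beta^i(s),\beta^i(s))\le\eta\mu_i\log R\le\varepsilon/3$, and $\tilde\beta$ contracts $D$ by the factor $\theta=(1-\eta)\kappa$. Iterate $\tilde\beta$ from the uniform profile, allowing a rounding error of $\eta\varepsilon/6$ in the metric $D$ at each round. The $k$th iterate satisfies

$$D(s_k,\tilde\beta(s_k))\le O(\theta^k\log R)+\varepsilon/3.$$

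Since each $w_i<1$, it is an $\varepsilon$-equilibrium after $O((1-\theta)^{-1}\log\Lambda)$ rounds. ∎

### 3.2. Relays

Now suppose $\kappa>1$. If two power-rule players are paid for imitating each other, a round trip raises every ratio of probabilities to the power $\mu_1\mu_2>1$. A long chain of imitations therefore turns a slight preference into an almost certain choice. We extend this mechanism to any number of players and any choice functions.

Choose rational numbers $\bar u_i>0$ and $\alpha_0\in(0,1)$ such that the functions

$$F_i(v)=f_i\big((1-\alpha_0+\alpha_0v)\bar u_i\big)/f_i(\bar u_i)$$

have slopes $\nu_i=F_i'(1)$ satisfying

$$\sum_i\nu_i/(1+\nu_i)>1.\tag{2}$$

Each $F_i$ is smooth and positive on $[0,\infty)$, with $F_i'>0$ and $F_i(1)=1$. Nonnegative *reduced payoffs* $v$ with choice functions $F_i$ give the same reply function as the positive payoffs $(1-\alpha_0+\alpha_0v)\bar u_i$ with choice functions $f_i$. We specify reduced payoffs by their expected values. Any nonnegative function of $s^{-i}$ that is affine in each $s^j$ separately is admissible.

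Give each player a scale $M_i>0$, and call $M_i$ times the probability of one of his actions its *level*. A *relay* of depth $L$ consists of the following.

- It has an *input* $v$, which is a nonnegative affine function of $s^1$.
- Each player $j\ge2$ has $L$ actions in it, with levels $y^j_1,\dots,y^j_L$. The $l$th has reduced payoff $v\prod_{k\ne1,j}y^k_{l-1}$, where $y^k_0=1$.
- Player 1 has one *terminal* action in it. Its reduced payoff is the *output* $\prod_{j\ge2}y^j_L$.

Given $v\ge0$ and $z\in\mathbb R^n_+$, set the level of each action of each player $i$ in the relay equal to $z_iF_i$ of its reduced payoff. This determines the levels recursively. Let $H_i(v,z)$ be the resulting total level of player $i$, and put $G=H_1$ and $g(v)=G(v,\mathbf 1)$. These functions are smooth and nondecreasing in all arguments. At positive arguments, $\partial H_i/\partial v$ and $\partial G/\partial z_i$ are positive. Also $g(0)>0$, and all levels equal one at $(v,z)=(1,\mathbf 1)$.

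**LEMMA 2.** *There is a depth $L$, equal to one if $n=2$, for which $\gamma=g'(1)>1$.*

*Proof.* At $(1,\mathbf 1)$ the derivatives $e^j_l=\partial y^j_l/\partial v$ satisfy

$$e^j_0=0,\qquad e^j_l=\nu_j\Big(1+\sum_{k\ne1,j}e^k_{l-1}\Big).\tag{3}$$

Moreover $g'(1)=\nu_1E_L$, where $E_l=\sum_{j\ge2}e^j_l$. The $e^j_l$ are nondecreasing in $l$. If $E_l\to\infty$, the claim follows. Otherwise the limits satisfy $e^j=(1+E)\nu_j/(1+\nu_j)$. Summing and using Eq. (2) gives $E/(1+E)>1/(1+\nu_1)$, that is, $\nu_1E>1$. If $n=2$, the limit is attained at $l=1$. ∎

All relays below have this depth. An *idle* action is one whose reduced payoff is always one.

### 3.3. General Choice Functions

A chain of relays amplifies differences between its own stages as well as differences between alternatives, so it may die out or absorb all the probability. The next proof controls this through the requirement that probabilities sum to one. A chain that stays active takes probability from every other action, which raises the input that any chain needs in order to stay active. In equilibrium only the chains with nearly the highest input survive.

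**THEOREM 2.** *Let $\kappa>1$, let $Q$ be a rational $m\times m$ matrix with entries in $[0,1]$, and let $0<\delta<1$. For some $K$ polynomial in $m/\delta$, there is a game with at most $K$ actions per player and rational payoffs in $[1/K,K]$, every $1/K$-equilibrium of which yields a probability vector $p$ with*

$$\max_a(Qp)_a-p\cdot Qp\le\delta.\tag{4}$$

*If the $f_i$ are efficiently computable, the game can be constructed, and $p$ recovered, in polynomial time.*

*Proof.* **Constants.** The function $\phi(v)=(1-g(v))/(1-v)$ extends smoothly to $[0,1]$, with $\phi(0)<1$ and $\phi(1)=\gamma$. By Sard's theorem its critical values form a compact null set. Choose a rational $\alpha$ such that $1/\alpha\in(1,\gamma)$ is a regular value, and let $q$ be the largest solution of $\phi(q)=1/\alpha$. Put

$$T(v,z)=1-\alpha+\alpha G(v,z).$$

Then $T(v,\mathbf 1)-v=(1-v)(1-\alpha\phi(v))$. So $T(\cdot,\mathbf 1)$ fixes $q$ and $1$, lies below the diagonal between them, and has slope less than one at $q$ and greater than one at $1$.

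For $z$ near $\mathbf 1$ these fixed points continue smoothly to fixed points $q(z)$ and $r(z)$ of $T(\cdot,z)$. The second is decreasing in each $z_i$, and

$$r(z)=1+\sum_ic_i(1-z_i)+O(|\mathbf 1-z|^2),\qquad c_i>0.\tag{5}$$

Uniformly for such $z$, orbits of $T(\cdot,z)$ leave $r(z)$ geometrically, cross the middle of the interval in boundedly many steps, and approach $q(z)$ geometrically. Thus, for large $M$:

(∗) An orbit starting at or below $r(z)-1/M$ stays below $q(z)+1/M$ after $O(\log M)$ steps.

Put $H(v)=\sum_ic_iH_i(v,\mathbf 1)$ and $\Delta=H(1)-H(q)>0$. Let $\mathbf 1_i$ be the $i$th unit vector. The function $G(1,\mathbf 1-\sigma\mathbf 1_i)$ is nonincreasing in $\sigma$ and has a negative derivative at zero, so it is at most $1-c\sigma$ on $[0,1]$ for some $c>0$. Since $G$ is Lipschitz on bounded sets, we can fix a positive rational $\eta\le\min\{1,c_1/4\}$ with

$$G\big(1+2\eta\sigma,\;e^{\eta\sigma}(\mathbf 1-\sigma\mathbf 1_i)\big)\le1\qquad\text{for all $i$ and all }\sigma\in[0,1].\tag{6}$$

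**The game.** Let $d$ be a large integer and $M=(md)^2$. Every player has scale $M$ and has $M$ idle actions. There are $m$ chains of $d$ relays each. Let $v_{ak}$ be the input and $y_{ak}$ the terminal level of the $k$th relay in chain $a$. Put $W_a=\sum_k(y_{ak}-g(q))$ and $\bar W=\sum_aW_a$. The inputs are

$$v_{a1}=1+\frac{mdH(q)+d\Delta/2+\eta(QW)_a+O(1)}{M},\qquad v_{a,k+1}=1-\alpha+\alpha y_{ak}.\tag{7}$$

Here $O(1)$ stands for rounding the constant term of the numerator to a nearby integer. That term is $O(md)$ and the levels enter with nonnegative coefficients, so the inputs are nonnegative for large $d$. Reduced payoffs are rational and $O(M^{n-1})$.

Consider an $\varepsilon$-equilibrium with $\varepsilon=M^{-2}$. Let $z_i$ be the total probability of the idle actions of player $i$, so that $Y_i=M(1-z_i)$ is the total level of his other actions. Put $z^\pm=e^{\pm\varepsilon}z$. Comparing an action with the idle ones shows that its level lies between $z_i^-$ and $z_i^+$ times $F_i$ of its reduced payoff. By induction on depth, the total level of player $i$ in a relay with input $v$ lies between $H_i(v,z^-)$ and $H_i(v,z^+)$. In particular,

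$$T(v_{ak},z^-)\le v_{a,k+1}\le T(v_{ak},z^+).\tag{8}$$

**Step 1: the idle actions carry almost all the probability.** Let $Y_i=\sigma M$ be the largest of the $Y_j$. Suppose it exceeds a sufficiently large constant times $md$. Then $\varepsilon\le\eta\sigma$, and Eq. (7) gives $v_{a1}\le1+2\eta\sigma$ for every $a$. By Eq. (6) and induction, every terminal level is at most one and every input is at most three. Hence $Y_i\le md\,H_i(3,e\mathbf 1)$. In either case, then, all $Y_j$ are $O(md)$.

It follows that $z^\pm=\mathbf 1+O(1/md)$. Put $X=\sum_ic_iY_i-mdH(q)$. Since $(1/md)^2=1/M$, Eqs. (5) and (7) give

$$M\big(v_{a1}-r(z^\pm)\big)=\Gamma_a+O(1),\qquad\text{where }\Gamma_a=d\Delta/2+\eta(QW)_a-X.\tag{9}$$

**Step 2: all inputs lie between the fixed points.** Each first input is $1+O(1/md)$, which exceeds $q(z^-)$. By Eq. (8), all inputs are at least $q(z^-)$. So in every relay the total level of player $i$ is at least $H_i(q,\mathbf 1)-O(1/md)$. Summing over relays gives $W_a\ge-O(1/m)$ and $X\ge c_1\bar W-O(1)$. Therefore

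$$-O(1)\le\eta(QW)_a\le X/4+O(1).\tag{10}$$

Suppose some input in chain $a$ is at least $r(z^-)$. By Eq. (8), all later inputs in that chain are at least $r(z^-)$. All earlier ones are at least $r(z^+)$, because a chain that falls below $r(z^+)$ stays below it. Then $\Gamma_a\ge-O(1)$ by Eq. (9). Moreover, all $d$ inputs of the chain are at least $1-O(1/md)$, so $X\ge d\Delta-O(1)$. Equation (10) now gives

$$\Gamma_a\le d\Delta/2-3X/4+O(1)\le-d\Delta/4+O(1),$$

a contradiction for large $d$. Hence all inputs lie in $[q(z^-),r(z^-)]$, and $\Gamma_a\le O(1)$ for every $a$.

**Step 3: only approximate best replies survive.** From $\Gamma_a\le O(1)$ and Eq. (10) we get $X\ge d\Delta/2-O(1)$. Up to errors $O(1/md)$, each input $v$ lies in $[q,1]$, and its relay contributes $H(v)-H(q)$ to $X$ and $g(v)-g(q)$ to $\bar W$. Since $g'>0$ on $[q,1]$, the first quantity is at most a constant times the second. Thus $\bar W\ge c'd$ for a constant $c'>0$ and all large $d$.

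Suppose $(QW)_a$ falls short of $\max_b(QW)_b$ by more than a sufficiently large constant. Since all $\Gamma_b\le O(1)$, Eq. (9) gives $v_{a1}\le r(z^+)-1/M$. By Eq. (8) and (∗), $W_a=O(\log M)$.

Let $p$ be proportional to the positive part of $W$, or of any approximation to $W$ with error at most $1/m$ in each coordinate. This positive part differs from $W$ by $O(1)$ in the $\ell_1$ norm. It follows that $p$ puts probability $1-O(m\log M/d)$ on actions whose payoff against $p$ is within $O(1/d)$ of the maximum. So Eq. (4) holds when $d$ is a large constant times $(m/\delta)^2$.

Finally, the construction needs the fixed numbers $g(q)$, $H(q)$, and $\Delta$ only to inverse polynomial precision. If the $f_i$ are efficiently computable, this is obtained by using difference quotients for the $c_i$ and searching a grid for the simple root $q$. ∎

**COROLLARY 1.** *Let the $f_i$ be efficiently computable. Given $K$ in unary and a game with rational payoffs in $[1/K,K]$, the problem of finding a $1/K$-equilibrium is solvable in polynomial time if $\kappa\le1$ and is PPAD-hard if $\kappa>1$.*

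*Proof.* The first claim follows from the rounded iteration in the proof of Theorem 1.

Chen et al. (2009) prove that finding a Nash equilibrium of a two-person game with payoffs in $[0,1]$, to inverse polynomial additive precision, is PPAD-hard. Rescale the two payoff matrices to $[1/2,1]$ and make them the off-diagonal blocks of $Q$, with zero diagonal blocks. For small $\delta$, a vector satisfying Eq. (4) gives each block probability at least $1/4$. Its normalized blocks then form an $O(\delta)$-approximate Nash equilibrium. Now apply Theorem 2. ∎

### 3.4. The Power Rule

For the rule that CFT analyze, amplification needs very few stages and tolerates errors of constant size. Let $Q,Q'$ describe a two-person game in which the payoff vectors against a pair of mixed strategies $(p,p')$ are $Qp'$ and $Q'p$. Call $(p,p')$ *$\delta$-well supported* if each action that it uses earns at least $e^{-\delta}$ times the payoff of a best reply.

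**THEOREM 3.** *Suppose all players use power rules and $\kappa>1$. There is a constant $C$ with the following property. Let $Q,Q'$ be $m\times m$ matrices with entries in $[1/K,1]$, where $K\ge\max\{m,2\}$ is an integer, and let $1/K\le\varepsilon\le1$. There is a game such that:*

(i) *each player has $O(m\log(2+\varepsilon^{-1}\log K))$ actions, and payoffs lie in $[K^{-C},3]$;*

(ii) *the payoffs of player 1 do not depend on $Q'$, and those of the others do not depend on $Q$;*

(iii) *every $\varepsilon$-equilibrium yields, by a rule independent of $Q$ and $Q'$, a $C\varepsilon$-well supported pair.*

*For rational data, the construction and the rule take polynomial time.*

*Proof.* Replacing $K$ by a fixed power of itself, we may assume that it exceeds any given constant. We use actual rather than reduced payoffs, and all scales are one. Apply Eq. (3) with $\nu_i=\mu_i$ to obtain $L$ and $E=E_L$ with $\gamma=\mu_1E>1$. Put $\sigma=K^{-3}$ and $d=2\ell+1$, where $\ell=O(\log(2+\varepsilon^{-1}\log K))$ satisfies $\gamma^\ell\varepsilon\ge\log(1/\sigma)$.

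**The game.** There are $2d$ stages, indexed cyclically. An even stage $k$ consists of $m$ actions of player 1, whose probabilities form the vector $x_k$. An odd stage $k$ consists of $m$ relays without terminal actions. Write its vector of outputs as $\Omega x_k$, where $\Omega$ is the sum of the outputs of all relays. Thus the entries of the $x_k$ sum to one over the stages of either parity.

Let $Q_0=Q$ and $Q_d=Q'$, and let $Q_k$ be the identity matrix otherwise. The inputs at an odd stage are $Q_kx_{k-1}+\theta\mathbf 1$. The payoffs at an even stage are $\Omega(Q_kx_{k-1}+\theta\mathbf 1)$, which is linear in the outputs. Finally, add $\theta'$ to every payoff. The numbers $\theta$ and $\theta'$ are fixed negative powers of $K$, chosen below. Properties (i) and (ii) are then immediate.

Consider an $\varepsilon$-equilibrium. An action of player $i$ with expected payoff at least $t$ has probability at least $t^{\mu_i}K^{-O(1)}$. All inputs are at least $\theta$. By induction on depth, all expected payoffs, before $\theta'$ is added, are at least $(\theta/K)^{O(1)}$. We may therefore choose $\theta'$, once $\theta$ is chosen, so that it changes each expected payoff by a factor at most $1+1/K\le e^\varepsilon$.

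A second induction shows that the $l$th action of player $j$ in a relay with input $v$ has probability $v^{e^j_l}e^{O(\varepsilon)}$, times a factor common to all relays. Hence

$$x_{ka}=e^{O(\varepsilon)}\,\frac{\big((Q_kx_{k-1})_a+\theta\big)^{\lambda_k}}{Z_k}.\tag{11}$$

Here $\lambda_k=\mu_1$ for even $k$ and $\lambda_k=E$ for odd $k$, and $Z_k$ is the sum of the numerators over all stages with the parity of $k$. The implied constants do not depend on $\theta$.

**No stage dies out.** Some entry of each parity is at least $1/md$, so $Z_k\ge(mdK)^{-\lambda_k}$. Put $t_k=\max_ax_{ka}$. Two applications of Eq. (11) give

$$t_{k+2}\le K^{C_1}\max\{t_k^\gamma,\theta^c\},\qquad c=\min\{\gamma,\mu_1,E\}.$$

Choose a fixed negative power $\tau$ of $K$ with $\tau<1/md$ and $K^{C_1}\tau^\gamma\le\tau$. Then choose $\theta$ with

$$\theta^c\le\tau^\gamma,\qquad\theta/\tau\le K^{-1}\min\{\sigma,\sigma^{\mu_1},\sigma^E\}.\tag{12}$$

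If $t_k\le\tau$, then $t_{k+2}\le\tau$, and so on around the cycle. The entries of that parity could not then sum to one. Hence $t_k>\tau$ for all $k$.

**Inferior actions vanish.** Fix $a$, and put $r_k=x_{ka}/t_k$ and $b_k=-\log\max\{r_k,\sigma\}$. For $1\le k\le d-1$, Eq. (11) gives $r_k\le e^{O(\varepsilon)}(r_{k-1}+\theta/\tau)^{\lambda_k}$. Using this twice, together with Eq. (12), gives $r_{k+2}\le e^{C_2\varepsilon}\max\{r_k,\sigma\}^\gamma$. That is,

$$b_{k+2}\ge\min\{\gamma b_k-C_2\varepsilon,\ \log(1/\sigma)\}\qquad(0\le k\le d-3).$$

Let $b^*=C_2\varepsilon/(\gamma-1)$. As $K$ is large, $b^*+\varepsilon\le\log(1/\sigma)$.

Every entry of $V=Qx_{2d-1}$ is at least $\tau/K$, so adding $\theta$ changes it by a factor at most $e^\varepsilon$. Suppose $V_a\le e^{-C_3\varepsilon}\max_bV_b$, where $C_3$ is a large constant. Then Eq. (11) gives $b_0\ge b^*+\varepsilon$. By induction,

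$$b_{2l}\ge\min\{b^*+\gamma^l\varepsilon,\ \log(1/\sigma)\}\qquad(l\le\ell),$$

and so $r_{d-1}\le\sigma$. The same argument applies to $Q'x_{d-1}$ and the stages $d,\dots,2d-1$.

In each of $x_{d-1}$ and $x_{2d-1}$, set to zero the entries that are at most $\sigma$ times the largest one. This changes each entry of $Q'x_{d-1}$ and $Qx_{2d-1}$ by a factor at most $1+Km\sigma\le e^\varepsilon$. After normalization, the two vectors form a $(C_3+1)\varepsilon$-well supported pair. ∎

**COROLLARY 2.** *For power rules with $\kappa>1$, there is a constant $\varepsilon>0$ for which finding an $\varepsilon$-equilibrium is PPAD-hard, even when $R$ is polynomial in the number of actions.*

*Proof.* Rubinstein (2018, Theorem 1) proves that it is PPAD-hard to find a Nash equilibrium, to some constant additive precision, in bipartite polymatrix games of degree three with two actions per vertex and payoffs in $[0,1]$. He deduces hardness of well supported pairs (his Corollary 2). We give the short deduction in order to record the range of payoffs.

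Index the vertices on each side by $\mathbb Z_k$, adding isolated vertices if necessary. Each of two players chooses a vertex on his side and an action for it. He receives $\eta/k$, plus $\eta$ times his vertex's payoff on the edge joining the chosen vertices, if there is one. The first player receives an additional unit when the two indices are equal. The second receives an additional unit when his index exceeds the other by one.

Let $P_v,P'_v$ be the probabilities of the vertices in an $\eta^2$-well supported pair. An action of the first player at $v$ earns between $P'_v$ and $P'_v+4\eta\max P'$. So $P_v>0$ implies $P'_v\ge(1-5\eta)\max P'$. Likewise, $P'_v>0$ implies $P_{v-1}\ge(1-5\eta)\max P$. Going around the cycle, both bounds hold at every vertex. Dividing payoff differences at a vertex by $\eta\max P'$ or $\eta\max P$ now shows that the conditional strategies form an $O(\eta)$-approximate equilibrium of the polymatrix game. Take $\eta$ to be a small constant, halve the payoffs, and apply Theorem 3 with $K=O(k)$. ∎

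## 4. DYNAMIC ADJUSTMENT PROCESSES

We now let the game be repeated. We show first that $\kappa\le1$ is exactly the condition for fictitious play to converge in all games. We then describe what it can do when $\kappa>1$, and finally consider other learning procedures.

### 4.1. Global Convergence

The initial beliefs $\bar P_1\in S$ are arbitrary. In period $t$ the players independently draw actions according to $\beta(\bar P_t)$. If $\chi_t\in S$ is the realized pure profile, then

$$\bar P_{t+1}=\bar P_t+(\chi_t-\bar P_t)/(t+1).$$

This is the process studied by CFT. By the strong law for bounded martingale differences, almost surely

$$\bar P_t-\frac1t\sum_{\tau<t}\beta(\bar P_\tau)\to0.\tag{13}$$

We use Theorem 1 of Pemantle (1990) in the following form. Consider a process whose increment is $1/(t+1)$ times the sum of a smooth vector field and a bounded martingale difference. Suppose that the positive part of the noise in each unit direction has conditional expectation bounded uniformly away from zero. Then the process has probability zero of converging to an interior rest point at which the field has an eigenvalue with positive real part. The noise condition holds here, because every pure profile has probability bounded away from zero and the pure profiles affinely span $S$.

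**THEOREM 4.** (i) *If $\kappa\le1$, then in every game beliefs and choice probabilities converge almost surely to the unique equilibrium.*

(ii) *If $\kappa>1$, there is a nonempty open set of games with a unique equilibrium in which, from any initial beliefs, almost surely neither beliefs nor choice probabilities converge.*

*Proof.* (i) Let $s^*$ be the equilibrium and let $r=\limsup_tD(\beta(\bar P_t),s^*)$. This is finite, since $\beta(S)$ is a compact set of completely mixed profiles. A closed $D$-ball about $s^*$ is compact, and it is convex because it is defined by linear inequalities. So Eq. (13) gives $\limsup_tD(\bar P_t,s^*)\le r$. By Lemma 1, $r\le\kappa(1-1/R)r$, and hence $r=0$.

(ii) Let each player have the action set $\mathbb Z_m$, with $m$ odd. Give action $a$ of player $i$ the reduced payoff $\prod_{j\ne i}(ms^j_{a-1})$. The uniform profile is an equilibrium.

To prove uniqueness we adapt the argument of Marcus and Westervelt (1989) for symmetric neural networks. At any equilibrium, the numbers $x^i_a=\log(ms^i_a)$ satisfy $\sum_{j\ne i}x^j_a=\psi_i(x^i_{a+1})$, where $\psi_i$ is continuous, strictly increasing, and independent of $a$. If $\Psi_i$ is a primitive of $\psi_i$, then

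$$(x^i_{a+1}-x^i_{a-1})\sum_{j\ne i}x^j_a\ge\Psi_i(x^i_{a+1})-\Psi_i(x^i_{a-1}),$$

with equality only if $x^i_{a+1}=x^i_{a-1}$. Both sides sum to zero over $i$ and $a$, so equality holds throughout. Since $m$ is odd, $s$ is uniform.

At the uniform profile, the derivative of $\beta$ sends a tangent vector $\xi$ to the vector with entries $\nu_i\sum_{j\ne i}\xi^j_{a-1}$. Its eigenvalues are the products $\lambda\omega$, where $\omega\ne1$ is an $m$th root of unity and $\lambda$ is an eigenvalue of the $n\times n$ matrix with zero diagonal and all other entries of row $i$ equal to $\nu_i$.

That matrix is similar to a symmetric one, so $\lambda$ is real and $\lambda\omega\ne1$. By Eq. (2) there is a $\rho>1$ with $\sum_i\nu_i/(\rho+\nu_i)=1$. The vector with entries $\nu_i/(\rho+\nu_i)$ is an eigenvector with eigenvalue $\rho$. Choose $m$ so that $\rho\cos(2\pi/m)>1$. Then the equilibrium is a nondegenerate and linearly unstable rest point of $\beta(s)-s$. By compactness and the implicit function theorem, uniqueness and instability persist in nearby games.

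By Eq. (13), if either beliefs or choice probabilities converge, then beliefs converge to an equilibrium. By Pemantle's theorem this has probability zero. ∎

### 4.2. Local Behavior

In logarithmic time, the mean motion of beliefs is

$$\dot s=\beta(s)-s.\tag{14}$$

The next theorem shows that, once $\kappa>1$, Eq. (14) can display any robust form of dynamic behavior. Andrade et al. (2021) prove an approximation theorem of this kind for the replicator dynamics. The method of realizing vector fields on slow manifolds of quadratic systems is familiar from work such as Vakulenko (2000).

We use the persistence theorem for attracting slow manifolds (Fenichel, 1979; Hirsch et al., 1977). Let a smooth system $\dot x=0$, $\dot e=Y(x,e)$ have a smooth graph $e=e_0(x)$ of rest points over a neighborhood of a closed ball. Suppose that all eigenvalues of $\partial Y/\partial e$ along the graph have negative real part. Then every sufficiently $C^1$-close system has a locally invariant $C^1$ graph over a neighborhood of the ball, and this graph tends to $e_0$ in $C^1$ as the perturbation vanishes. Nearby solutions approach solutions on the graph exponentially, for as long as they remain over that neighborhood.

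**THEOREM 5.** *Let $\kappa>1$. Let $\Phi$ be a $C^1$ vector field on the closed unit ball of $\mathbb R^k$ that points strictly inward on the boundary, and let $\delta>0$. There are a game, a number $\tau>0$, a field $\tilde\Phi$ within $\delta$ of $\Phi$ in $C^1$, and a $C^1$ embedding of the ball in $S$ that carries solutions of $\dot x=\tau\tilde\Phi(x)$ to solutions of Eq. (14). The image attracts all solutions that start near it.*

*Proof.* **Step 1: reduction to quadratic systems.** The functions $\sqrt{1+t\cdot x}$ with $|t|\le1/2$ span a dense subspace of the $C^1$ functions on the ball. Indeed, their derivatives with respect to $t$ at zero are nonzero multiples of all monomials. So we can approximate $\Phi$ by a finite sum $\sum_jd_j\sqrt{1+t_j\cdot x}$ with $d_j\in\mathbb R^k$. For small $\rho>0$ consider

$$\dot x_a=\rho x_a^2-\sum_jd_{ja}e_j,\qquad\dot e_j=\rho^{-1}(e_j^2-1-t_j\cdot x).$$

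After multiplication by $\rho$, the persistence theorem applies to the graph $e_j=-\sqrt{1+t_j\cdot x}$. Thus this system, and every system sufficiently $C^1$-close to it on a large ball, has an attracting graph on which the motion is $C^1$-close to $\Phi$. Because $\Phi$ points inward, nearby solutions do not escape through the boundary.

Fix such a $\rho$. The system has the form

$$\dot\xi_a=\rho_a\xi_a^2+(B\xi)_a+b_a\qquad(a=1,\dots,p),\tag{15}$$

with all $\rho_a>0$. By rescaling time and the coordinates, we can give the $\rho_a$ any common positive value and make $B$ as small as we like. It now suffices to approximate Eq. (15) in $C^1$ on a given ball, up to a constant change of speed, on an attracting slow manifold of Eq. (14).

**Step 2: a neutral relay.** The function $vg'(v)-g(v)$ is negative at $0$ and positive at $1$, and its derivative is $vg''(v)$. Hence there is a $v_0\in(0,1)$ with $v_0g'(v_0)>g(v_0)$ and $g''(v_0)>0$. Put $y_0=g(v_0)$ and $\lambda=1/g'(v_0)$, so that $v_0-\lambda y_0>0$.

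Consider a relay with input $v_0+\lambda(y-y_0)+\omega$, where $y$ is its own terminal level. Let $Y$ be the vector of all its levels. Let $\mathcal F(Y,\omega)$ be the vector obtained by applying the appropriate $F_i$ to each of its reduced payoffs. Let $Y(y)$ have terminal coordinate $y$, with the other coordinates computed recursively from the input for $\omega=0$ and $z=\mathbf 1$. Then $\mathcal F(Y(y),0)-Y(y)$ vanishes except in the terminal coordinate, where it equals

$$g(v_0+\lambda(y-y_0))-y.\tag{16}$$

Put $Y^0=Y(y_0)$, $\pi=Y'(y_0)$, and $J=\partial_Y\mathcal F(Y^0,0)$. Expression (16) and its derivative vanish at $y_0$. So $\mathcal F(Y^0,0)=Y^0$ and $J\pi=\pi$.

The vector $\pi$ is positive, and $J$ is nonnegative. Also $J$ is irreducible, since the terminal action influences all the others and each of them influences it, directly or indirectly. By the Perron–Frobenius theorem, zero is a simple eigenvalue of $J-I$, and the other eigenvalues have negative real part. Let $\pi^*$ be the positive left null vector with $\pi^*\cdot\pi=1$. Differentiating twice and using (16), we obtain

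$$\theta_1:=\tfrac12\,\pi^*\cdot\partial_Y^2\mathcal F(\pi,\pi)=\tfrac12\,\pi^*_{\rm term}\lambda^2g''(v_0)>0.$$

Also $\theta_2:=\pi^*\cdot\partial_\omega\mathcal F>0$. All derivatives of $\mathcal F$ are taken at $(Y^0,0)$.

**Step 3: weak coupling.** Take $p$ such relays, with level vectors $Y_a$ and terminal levels $y_a$. Give each player $M$ idle actions, and use the scales $M_i=M+pH_i(v_0,\mathbf 1)$. With $\eta=1/M$, set

$$\omega_a=\eta\sum_cB'_{ac}(y_c-y_0)+\eta^2b'_a.$$

At a pure action of player 1, at most one $y_c$ is nonzero, and it equals $M_1$. So the inputs are nonnegative for large $M$, provided that every $B'_{ac}>-(v_0-\lambda y_0)$.

Under Eq. (14), differences between the probabilities of a player's idle actions decay like $e^{-t}$ and affect nothing else, so we may take them to be zero. Each relay level of player $i$ moves toward $z_i$ times the corresponding coordinate of $\mathcal F$. Here $z_i$ is $M_i$ divided by the sum of $M$ and all of player $i$'s coordinates of the $\mathcal F(Y_c,\omega_c)$.

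Substitute $Y_a=Y^0+\eta X_a$. Then $1-z_i$ is $\eta^2$ times the sum of player $i$'s coordinates of $\sum_cJX_c$, up to $O(\eta^3)$. Taylor expansion gives

$$\dot X_a=(J-I)X_a+\eta\Big[\tfrac12\partial_Y^2\mathcal F(X_a,X_a)+\Big(\sum_cB'_{ac}X_{c,\rm term}+b'_a\Big)\partial_\omega\mathcal F-\mathcal L\sum_cX_c\Big]+O(\eta^2).$$

The matrix $\mathcal L$ comes from the $z_i$; it is nonnegative and does not depend on $B'$ or $b'$. The error bound holds in $C^1$ on bounded sets.

Apply the persistence theorem with slow variables $\xi_a=\pi^*\cdot X_a$ and fast variables $X_a-\xi_a\pi$. As $M\to\infty$, the motion on the slow manifold, divided by $\eta$, converges in $C^1$ on any given ball to

$$\dot\xi_a=\theta_1\xi_a^2+\theta_2\big((B'\xi)_a+b'_a\big)-\theta_3\sum_c\xi_c,\qquad\theta_3=\pi^*\cdot\mathcal L\pi\ge0.$$

Normalize Eq. (15) so that $\rho_a=\theta_1$ and $|B_{ac}|<\theta_2(v_0-\lambda y_0)$. Then $B'_{ac}=(B_{ac}+\theta_3)/\theta_2$ and $b'=b/\theta_2$ are admissible, and they give Eq. (15). ∎

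Hyperbolic rest points, cycles, and chaotic attractors survive small $C^1$ perturbations, so all of them occur in Eq. (14) whenever $\kappa>1$. In particular, there are games with arbitrarily many stable equilibria. Together with Theorem 1, this shows that equilibrium is unique in every game if and only if $\kappa\le1$.

### 4.3. Other Learning Procedures

One might hope to do better with a more sophisticated process. Following Hart and Mansour (2010), we measure what any process must communicate when each player knows only his own payoffs.

Consider games with at most $m$ actions per player. In an *uncoupled procedure*, each player makes a public announcement of $O(m\log^2m)$ bits in each period. It may depend in any way on his own payoffs, on earlier announcements, and on chance. The last announcements specify mixed strategies. The length allowed is enough to reveal an entire mixed strategy to high precision in every period, and computation is unrestricted.

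**THEOREM 6.** *Suppose all players use power rules.*

(i) *If $\kappa\le1$, then for any fixed $c,\varepsilon>0$ some uncoupled procedure reaches an $\varepsilon$-equilibrium of every game with $R\le m^c$ in $O(\log m\log\log m)$ periods. If $\kappa<1$, then $O(\log\log m)$ periods suffice. The constants may depend on $c$ and $\varepsilon$.*

(ii) *If $\kappa>1$, there are constants $c,\varepsilon>0$ such that any uncoupled procedure that reaches an $\varepsilon$-equilibrium of every game with $R\le m^c$, with probability at least $2/3$, needs $m^{1-o(1)}$ periods in the worst case.*

*Proof.* For (i), the players announce the rounded logarithms of the weights used in the proof of Theorem 1.

For (ii) we use the theorem of Göös and Rubinstein (2018). It gives a constant $\varepsilon_0>0$ such that two parties, each knowing one payoff matrix of a $k\times k$ game with payoffs in $[0,1]$, need $k^{2-o(1)}$ bits of randomized communication to find an $\varepsilon_0$-approximate Nash equilibrium.

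Rescale such a game to $[1/2,1]$, and apply Theorem 3 with $K=k$ and $\varepsilon=\varepsilon_0/(2C)$. The resulting game has $O(k\log\log k)$ actions per player, so we may take $k=m^{1-o(1)}$. Its payoff ratio is polynomial in $m$. By Theorem 3(ii), the first party can simulate player 1 and the second can simulate all other players. By Theorem 3(iii), an $\varepsilon$-equilibrium gives them an $\varepsilon_0$-approximate Nash equilibrium of the original game. A procedure lasting $t$ periods uses $O(tm\log^2m)$ bits. Hence $t\ge m^{1-o(1)}$. ∎

## 5. CONCLUSION

For smooth increasing choice rules of the proportional form, and games with positive payoffs, three properties are equivalent: $\kappa\le1$, uniqueness of equilibrium in all games, and almost sure convergence of fictitious play in all games. If the rules are efficiently computable and PPAD problems cannot all be solved in polynomial time, polynomial-time approximability is a fourth equivalent property. For power rules, fast uncoupled learning in the sense of Theorem 6 is another, with no complexity assumption.

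This answers the question of how rational players can be if convergence is to be guaranteed in every game. Two identical power-rule players can be exactly as rational as Luce supposed, and $n$ such players can have an exponent of at most $1/(n-1)$. Beyond that point a suitable game can supply the precision that the players lack.

The negative results concern the worst case. Our constructions use many actions and, in general, wide ranges of payoffs, and the attraction in Theorem 5 is local. A particular game may remain stable well beyond the boundary, as CFT's battle of the sexes illustrates. When $\kappa>1$, however, a case for equilibrium has to draw on the structure of the game, since bounded rationality of this kind does not provide one by itself.

## REFERENCES

Allen, T., Arkolakis, C., and Li, X. (2024). "On the Equilibrium Properties of Spatial Models," *Amer. Econ. Rev.: Insights* **6**, 472–489.

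Andrade, G. P., Frongillo, R., and Piliouras, G. (2021). "Learning in Matrix Games Can Be Arbitrarily Complex," arXiv:2103.03405.

Benaïm, M., and Hirsch, M. W. (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games Econ. Behav.* **29**, 36–72.

Birkhoff, G. (1957). "Extensions of Jentzsch's Theorem," *Trans. Amer. Math. Soc.* **85**, 219–227.

Chen, H.-C., Friedman, J. W., and Thisse, J.-F. (1997). "Boundedly Rational Nash Equilibrium: A Probabilistic Choice Approach," *Games Econ. Behav.* **18**, 32–54.

Chen, X., Deng, X., and Teng, S.-H. (2009). "Settling the Complexity of Computing Two-Player Nash Equilibria," *J. ACM* **56**, Article 14.

Chen, X., Paparas, D., and Yannakakis, M. (2013). "The Complexity of Non-Monotone Markets," in *Proc. 45th ACM Symposium on Theory of Computing*.

Daskalakis, C., Goldberg, P. W., and Papadimitriou, C. H. (2009). "The Complexity of Computing a Nash Equilibrium," *SIAM J. Comput.* **39**, 195–259.

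Daskalakis, C., Golowich, N., Haghtalab, N., and Shetty, A. (2024). "Smooth Nash Equilibria: Algorithms and Complexity," in *Proc. 15th Innovations in Theoretical Computer Science Conference*.

Fenichel, N. (1979). "Geometric Singular Perturbation Theory for Ordinary Differential Equations," *J. Differential Equations* **31**, 53–98.

Gautier, A., Tudisco, F., and Hein, M. (2019). "A Unifying Perron–Frobenius Theorem for Nonnegative Tensors via Multihomogeneous Maps," *SIAM J. Matrix Anal. Appl.* **40**, 1206–1231.

Göös, M., and Rubinstein, A. (2018). "Near-Optimal Communication Lower Bounds for Approximate Nash Equilibria," in *Proc. 59th IEEE Symposium on Foundations of Computer Science*.

Hart, S., and Mansour, Y. (2010). "How Long to Equilibrium? The Communication Complexity of Uncoupled Equilibrium Procedures," *Games Econ. Behav.* **69**, 107–126.

Hirsch, M. W., Pugh, C. C., and Shub, M. (1977). *Invariant Manifolds*. Berlin: Springer.

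Hofbauer, J., and Sandholm, W. H. (2002). "On the Global Convergence of Stochastic Fictitious Play," *Econometrica* **70**, 2265–2294.

Luce, R. D. (1959). *Individual Choice Behavior*. New York: Wiley.

Marcus, C. M., and Westervelt, R. M. (1989). "Dynamics of Iterated-Map Neural Networks," *Phys. Rev. A* **40**, 501–504.

McKelvey, R. D., and Palfrey, T. R. (1995). "Quantal Response Equilibria for Normal Form Games," *Games Econ. Behav.* **10**, 6–38.

Melo, E. (2022). "On the Uniqueness of Quantal Response Equilibria and Its Application to Network Games," *Econ. Theory* **74**, 681–725.

Pemantle, R. (1990). "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations," *Ann. Probab.* **18**, 698–712.

Rubinstein, A. (2018). "Inapproximability of Nash Equilibrium," *SIAM J. Comput.* **47**, 917–959. Numbering as in arXiv:1405.3322.

Shapley, L. S. (1964). "Some Topics in Two-Person Games," in *Advances in Game Theory*, pp. 1–28. Princeton: Princeton Univ. Press.

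Tang, P., and Zhang, H. (2015). "Unit-Sphere Games," arXiv:1509.05480.

Vakulenko, S. A. (2000). "Dissipative Systems Generating Any Structurally Stable Chaos," *Adv. Differential Equations* **5**, 1139–1178.

Wang, T. (2026). "Sharp Spectral Thresholds for Logit Fixed Points," arXiv:2605.15651.
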